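# Thresholds of Order $n\log n$ for Approximating Stable-Like Priors by the Class $\mathcal C$ and by Mixtures of Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Trippa and Favaro proved that the class $\mathcal C$ of priors whose Lévy densities are sums of $\gamma+1$ Gamma kernels is dense among the homogeneous normalized random measures. We determine how large $\gamma$ must be for the approximation to hold on a sample of size $n$. Suppose that the target has a Lévy density regularly varying at zero with exponent $-1-\sigma$, where $0<\sigma<1$. Then the least total variation distance between the laws of the sample partitions tends to 0 if and only if $\gamma/(n\log n)\to\infty$, and to 1 if and only if $\gamma/(n\log n)\to0$. The obstruction is shared by all mixtures of Dirichlet processes, for which we find a sharp cutoff. For Pitman–Yor and normalized generalized Gamma targets with parameter $\sigma\in(0,1)$, the distance from the mixtures of total mass at most $c\,n\log n$ tends to 1 if $c<\kappa_\sigma$ and to 0 if $c>\kappa_\sigma$. Here $\kappa_\sigma=\sigma/(4R_\sigma)$, and $R_\sigma$ is the positive zero of ${}_1F_1(-\sigma;1-\sigma;\cdot)$.

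*Key words:* Bayesian non-parametrics, Laguerre functions, mixtures of Dirichlet processes, normalized random measures with independent increments, Pitman–Yor process, regular variation, species sampling problems

## 1. Introduction

Tractable families of non-parametric priors are often justified by a denseness theorem. The mixtures of Dirichlet processes of Antoniak (1974) are weakly dense among all priors (Dalal & Hall, 1980). Trippa & Favaro (2012) obtained a counterpart within the homogeneous normalized random measures with independent increments (NRMIs) of Regazzini *et al.* (2003). Their dense class $\mathcal C$ consists of the NRMIs with Lévy density

$$\rho(s)=\sum_{i=0}^{\gamma}\beta_i e^{-\tau s}s^{i-1},\qquad \tau,\beta_0>0,\quad \beta_1,\dots,\beta_\gamma\ge0. \tag{1}$$

We call $\gamma$ the order and write $\mathcal C_\gamma$ for the corresponding subclass. The order controls the size of their predictive formulae and of the latent variables in their exact sampler.

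Denseness concerns a fixed sample size. The priors most used for species sampling produce about $n^\sigma$ species in $n$ draws, whereas each member of $\mathcal C$ produces a logarithmic number. The order must therefore grow with $n$. We find the required growth, measuring the error by the total variation distance between the laws of the sample partitions.

For an NRMI whose Lévy density is regularly varying at zero with exponent $-1-\sigma$, $0<\sigma<1$, the critical order is $n\log n$ (theorem 2). Above this scale an explicit member of $\mathcal C$ has vanishing error, and no smoothness of the Lévy density is needed. Below it the two laws are asymptotically singular, even if arbitrary hyperpriors are placed on $\tau$ and $\beta$.

The lower bound comes from a sharper result about Dirichlet processes (theorem 1). Let $R_\sigma$ be the positive root of

$${}_1F_1(-\sigma;1-\sigma;t)=1-\sigma\sum_{k\ge1}\frac{t^k}{(k-\sigma)\,k!}=0,\qquad\text{and put}\qquad \kappa_\sigma=\frac{\sigma}{4R_\sigma}. \tag{2}$$

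If $c<\kappa_\sigma$, a single test separates every power law of index $\sigma$ from all Dirichlet processes of total mass at most $c\,n\log n$. If $c>\kappa_\sigma$, a mixture of these processes imitates any given Pitman–Yor or normalized generalized Gamma prior of index $\sigma$. Thus a Pólya urn with a freely chosen random initial composition needs initial weight $(\kappa_\sigma+o(1))\,n\log n$ to reproduce $n$ Pitman–Yor draws. For $\sigma=1/4,\,1/2,\,3/4$, the constant is about $0.034,\,0.146,\,0.582$.

Earlier work on approximating random measures has mainly treated truncations and other approximations with finitely many atoms; see Argiento *et al.* (2016), Campbell *et al.* (2019) and Nguyen *et al.* (2020). Nguyen (2026) gives rates for approximating probability densities by Erlang mixtures. We know of no earlier lower bound on the order in $\mathcal C$, and of no earlier cutoff for the total mass of a Dirichlet mixture.

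The closest ideas come from the unseen species problem. Orlitsky *et al.* (2016) showed that linear statistics of the frequency counts can extrapolate from $n$ observations to a horizon of order $n\log n$, and that this order is optimal in the worst case. Our test uses a statistic of this kind. The duality between linear statistics and indistinguishable alternatives, and its treatment by complex analysis, appear in Polyanskiy *et al.* (2017). Favaro & Naulet (2023) compare partition laws of NRMIs to obtain minimax bounds under regular variation. In our problem one of the two laws is prescribed and the other must be a positive Gamma mixture. The resulting extremal problem turns out to have an exact solution.

Section 2 fixes notation and describes Poisson sampling. Section 3 treats mixtures of Dirichlet processes, and section 4 treats the class $\mathcal C$. The Appendix collects facts on Laguerre functions. The proofs of the propositions and theorems follow it.

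## 2. Random measures and Poisson sampling

Throughout, $0<\sigma<1$. For almost surely discrete random probability measures $\tilde p$ and $\tilde p'$, let $d_n(\tilde p,\tilde p')$ be the total variation distance between the laws of the partitions of $\{1,\dots,n\}$ induced by ties in their samples. The distance from a class is the infimum over its members. We write $P_1\ge P_2\ge\cdots$ for the masses of the atoms of $\tilde p$.

**Definition 1.** *The measure $\tilde p$ has index $\sigma$ if $Z(x)=\#\{i:P_i>x\}$ is almost surely regularly varying at zero with exponent $-\sigma$.*

A homogeneous completely random measure (CRM) $\tilde\mu$ with Lévy density $\rho$ has jumps forming a Poisson process of intensity $\rho$. Their locations are drawn independently from a non-atomic probability measure $\alpha_0$. We write $T$ for the total mass, so that the associated NRMI is $\tilde\mu/T$. If $\rho$ is regularly varying at zero with exponent $-1-\sigma$, then $\tilde\mu/T$ has index $\sigma$, by Karamata's theorem and the strong law for Poisson processes.

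**Definition 2.** *Let $\tilde\mu$ have Lévy density $s^{-1-\sigma}/\Gamma(1-\sigma)$. A tilted $\sigma$-stable prior is the law of $\tilde\mu/T$ after the law of $\tilde\mu$ has been reweighted by a function $\Lambda(T)\ge0$ with $\mathbb E\Lambda(T)=1$.*

These priors have index $\sigma$. Powers of $T$ give the Pitman–Yor processes, and exponentials give the normalized generalized Gamma processes (Pitman, 2003).

Let $\alpha$ be a finite measure with total mass $|\alpha|$, whose non-atomic part has mass $\theta$. The Gamma CRM with parameter $\alpha$ has an independent $\mathrm{Gamma}(\alpha\{x\},1)$ jump at each atom $x$, and further jumps with Lévy density $\theta e^{-s}/s$. Its normalization is the Dirichlet process with parameter $\alpha$, and is independent of its total mass.

**Definition 3.** *The class $\mathcal D_\Theta$ consists of all mixtures of Dirichlet processes whose parameters satisfy $|\alpha|\le\Theta$.*

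Given a finite discrete random measure $\tilde\mu$ and a time $u>0$, assign to each jump $s$ an independent $\mathrm{Poisson}(us)$ count. Let $M_j$ be the number of counts equal to $j$. We call $M=(M_j)_{j\ge1}$ the *profile* and set $K=\sum_jM_j$ and $N=\sum_jjM_j$. Equivalently, $M$ records the block sizes in a sample of size $N\sim\mathrm{Poisson}(uT)$ from $\tilde\mu/T$.

Given $M$, the partition of $\{1,\dots,N\}$ is uniform among those with these block sizes, whatever the law of $\tilde\mu$. Hence every coupling of two profiles satisfies

$$d_n(\tilde\mu/T,\tilde\mu'/T')\le1-\mathbb P(M=M',\ N\ge n). \tag{3}$$

Put $\pi_x(s)=e^{-s}s^x/\Gamma(x+1)$ for $x>-1$. For a CRM with Lévy density $q(s)/s$, the $M_j$ are independent Poisson variables with means

$$\lambda_j(q)=\int_0^\infty\pi_j(us)\frac{q(s)}s\,ds=\frac uj\int_0^\infty\pi_{j-1}(us)q(s)\,ds.$$

We use the same notation for signed $q$. Define the Hankel transform by

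$$\hat f(t)=\int_0^\infty f(s)J_0(2\sqrt{st})\,ds.$$

If $f$ is identified with the radial function $f(|x|^2)$ on $\mathbb R^2$, equipped with the measure $dx/\pi$, this is the planar Fourier transform. Convolution, denoted by $*$, is understood in this sense. The next proposition says that the profile barely depends on high frequencies.

**Proposition 1.** *For integrable $f$, let $\mathcal S_uf(s)=\sum_{j\ge0}\pi_j(us)\,u\int_0^\infty\pi_j(ur)f(r)\,dr$. Then $\widehat{\mathcal S_uf}(t)=e^{-t/u}\hat f(t)$. If $\hat f=0$ on $[0,b]$, then*

$$\sum_{j\ge1}j^2\lambda_j(f)^2\le u^2\|f\|_1^2\,e^{-b/u}. \tag{4}$$

The operator $\mathcal S_u$ is the Szász–Durrmeyer operator of approximation theory (Mazhar & Totik, 1985).

## 3. Mixtures of Dirichlet processes

### 3.1. The constant $\kappa_\sigma$

Suppose that the masses of the atoms of $\alpha$ form a Poisson process with intensity $m(dx)/x$ on $(0,\infty)$. The resulting mixture of Gamma CRMs has Lévy density $q(s)/s$, where $q=\int\pi_x\,m(dx)$. The stable CRM has an expansion of the same form:

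$$q_0(s):=\frac{s^{-\sigma}}{\Gamma(1-\sigma)}=\sum_{j\ge0}w_j\,\pi_{j-\sigma}(s),\qquad w_j=\frac{(1-\sigma)_j}{j!}, \tag{5}$$

where $(\cdot)_j$ is the rising factorial. Exactly one term is inadmissible, namely the one at $x=-\sigma$. In view of proposition 1, we try to remove it while preserving the Hankel transform on as long an interval $[0,b]$ as possible.

Let $\mathcal B(b)$ be the space of entire functions $\Phi$ that are real on $\mathbb R$, decay faster than every power along the positive integers, and satisfy

$$\limsup_{|z|\to\infty}\frac{\log|\Phi(z)|}{2\sqrt{|z|}}\le\sqrt b .$$

By lemma 1 in the Appendix, these are exactly the functions given for $x>-1$ by

$$\Phi(x)=\int_0^b g(t)\hat\pi_x(t)\,dt,\qquad g\in C^\infty[0,\infty),\quad g=0\text{ on }(b,\infty). \tag{6}$$

The removal is possible below $b=4R_\sigma$ and impossible above it.

**Proposition 2.**

(i) *If $b>4R_\sigma$, there is $\Phi\in\mathcal B(b)$ such that $\Phi\ge0$ on $[0,\infty)$ and $\sum_{j\ge0}w_j\Phi(j-\sigma)<0$.*

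(ii) *If $0<b<4R_\sigma$, there is a non-negative measure $m$, supported in $[x_0,\infty)$ for some $x_0>0$, such that $\xi=m-\sum_{j\ge0}w_j\delta_{j-\sigma}$ is a finite signed measure and $\int\Phi\,d\xi=0$ for every $\Phi\in\mathcal B(b)$.*

### 3.2. The cutoff

Fix $0<c<\kappa_\sigma$. Choose $b>4R_\sigma$, $c'>c$ and $\varepsilon>0$ with $bc'+3\varepsilon<\sigma$. Take $\Phi$ from proposition 2(i) and $g$ from (6), and set

$$\Theta=c\,n\log n,\qquad u=\frac1{c'\log n},\qquad a_j=\frac ju\int_0^b g(t)L_{j-1}(t/u)\,dt,$$

where $L_j$ is the Laguerre polynomial.

Independently of the data, draw $G\sim\mathrm{Gamma}(\Theta,1)$ and then $N\sim\mathrm{Poisson}(uG)$. Reject if $N>n$. Otherwise compute the profile of the first $N$ observations, and accept if

$$K\le n^{\sigma+\varepsilon}\qquad\text{and}\qquad W:=\sum_{j\ge1}a_jM_j\le-n^{\sigma-\varepsilon}. \tag{7}$$

Let $\chi_n$ be the probability of acceptance given the partition of $\{1,\dots,n\}$.

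**Proposition 3.** *Under every $\tilde p$ of index $\sigma$, $\mathbb E\chi_n\to1$. Uniformly over $\mathcal D_{cn\log n}$, $\mathbb E\chi_n\to0$.*

In the other direction, the measure $m$ of proposition 2(ii) supplies the atoms of a random Dirichlet parameter. The two bounds meet.

**Theorem 1.** *Let $0<\sigma<1$, and let $\kappa_\sigma$ be as in (2).*

(i) *If $\tilde p$ has index $\sigma$ and $0<c<\kappa_\sigma$, then $d_n(\tilde p,\mathcal D_{cn\log n})\to1$.*

(ii) *If $\tilde p$ is tilted $\sigma$-stable and $c>\kappa_\sigma$, then $d_n(\tilde p,\mathcal D_{cn\log n})\to0$.*

## 4. The class $\mathcal C$

Rescaling the jumps, we may take $\tau=1$ in (1). As Trippa & Favaro (2012, section 4) observed, the CRM is then conditionally a Gamma CRM with parameter $\beta_0\alpha_0+H$, where the atoms of $H$ have masses in $\{1,\dots,\gamma\}$. To imitate a power law, this parameter needs total mass at least of order $n\log n$. To produce a common species as well, it needs an atom of comparable mass.

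**Proposition 4.** *Let $\tilde p$ have index $\sigma$, let $\gamma_n\le c\,n\log n$, and let $\tilde p_n$ be any mixture of members of $\mathcal C_{\gamma_n}$. Then*

$$\liminf_{n\to\infty}d_n(\tilde p,\tilde p_n)\ge\mathbb P(P_1>c/\kappa_\sigma).$$

The approximation in theorem 1(ii) uses non-integer shapes and does not belong to $\mathcal C$, so a different construction is needed. Every non-negative $h$ makes $\mathcal S_\tau h(s)/s$ a positive combination of the kernels in (1). We choose $h$ to undo the smoothing by $\mathcal S_\tau$ at low frequencies.

Let $\rho$ be the target Lévy density. Fix $s_1,y>0$ and $\delta\in(0,1]$, and set

$$q(s)=s\rho(s)\mathbb 1(s\le s_1),\qquad u=n/y,\qquad b=4u\log n,\qquad \tau=b/\delta.$$

Fix a smooth function $\vartheta$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define $k_b$, $h$ and the weights $m_i$ by

$$\hat k_b(t)=\vartheta(t/b)\,(e^{\delta t/b}-1),\qquad h=q+q*k_b,\qquad m_i=\tau\int_0^\infty\pi_i(\tau r)\,h_+(r)\,dr, \tag{8}$$

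where $h_+$ is the positive part. Let $\tilde p_n\in\mathcal C_{\gamma_n}$ have parameters $\tau$ and $\beta_i=m_i\tau^i/i!$, $0\le i\le\gamma_n$.

**Proposition 5.** *Let $\tilde p$ be an NRMI whose Lévy density is regularly varying at zero with exponent $-1-\sigma$. Let $J_{\max}$ and $T$ be the largest jump and the total mass of its CRM. There is $\delta$, depending only on $\sigma$, such that $\gamma_n\ge8s_1(\delta y)^{-1}n\log n$ implies*

$$\limsup_{n\to\infty}d_n(\tilde p,\tilde p_n)\le1-\mathbb P(J_{\max}\le s_1,\ T>y).$$

These bounds, with one further argument at the critical scale, give the following characterization.

**Theorem 2.** *Let $\tilde p$ be a homogeneous NRMI whose Lévy density is regularly varying at zero with exponent $-1-\sigma$, where $0<\sigma<1$. For every sequence of orders $\gamma_n$:*

(i) *$d_n(\tilde p,\mathcal C_{\gamma_n})\to1$ if and only if $\gamma_n/(n\log n)\to0$;*

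(ii) *$d_n(\tilde p,\mathcal C_{\gamma_n})\to0$ if and only if $\gamma_n/(n\log n)\to\infty$.*

*Remark 1.* Both constructions draw their locations independently from $\alpha_0$. If the target does so too, theorems 1 and 2 also hold for the distance between the laws of the samples $(X_1,\dots,X_n)$. We make no claim at $c=\kappa_\sigma$ in theorem 1, and the sufficiency of that constant is proved only for tilted stable targets.

## Appendix

### Laguerre functions

For $\nu\in(0,1]$, put

$$\varphi_z(t)={}_1F_1(-z;\nu;t),\qquad \omega(dt)=\frac{t^{\nu-1}e^{-t}}{\Gamma(\nu)}\,dt,\qquad w_j=\frac{(\nu)_j}{j!},\qquad \mathcal Tg(z)=\int g\varphi_z\,d\omega .$$

The operator $\mathcal Ag=-tg''-(\nu-t)g'$ is symmetric with respect to $\omega$, and $\mathcal A\varphi_z=z\varphi_z$. The polynomials $\varphi_j$, $j\ge0$, form an orthogonal basis of $L^2(\omega)$ with squared norms $1/w_j$.

For $\nu=1$ we write $\varphi_z=L_z$. Termwise integration and Kummer's transformation give $\hat\pi_x(t)=e^{-t}L_x(t)$ for $x>-1$. We also use the following classical relations, valid for $t\ge0$ (Szegő, 1975):

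$$|L_j(t)|\le e^{t/2},\qquad L_j'=-\sum_{i<j}L_i,\qquad \sum_{j\ge0}\pi_j(s)L_j(t)=J_0(2\sqrt{st}),\qquad w_j\varphi_j=\sum_{i\le j}\frac{(\nu-1)_{j-i}}{(j-i)!}L_i. \tag{9}$$

They imply $|w_j\varphi_j^{(k)}(t)|\le2(j+1)^ke^{t/2}$ for all $k\ge0$. Note also that $(j+1)w_j\ge\nu$.

The next lemma is of Paley–Wiener type. We prove it in the form needed here.

**Lemma 1.** *For each $\nu\in(0,1]$, the transform $\mathcal T$ maps the real functions $g\in C^\infty[0,\infty)$ that vanish on $(b,\infty)$ onto $\mathcal B(b)$. Members of $\mathcal B(b)$ decay faster than every power along the positive real axis. In particular, $\mathcal B(b)$ is invariant under real translations.*

*Proof.* Let $Y=|z|\ge4b$ and $r=\sqrt{b/Y}$. We have $(Y)_k/k!\le r^{-k}(1-r)^{-Y}$, and $(\nu)_k\ge\nu(k-1)!$ for $k\ge1$. Thus, for $t\le b$,

$$|\varphi_z(t)|\le(1-r)^{-Y}\sum_{k\ge0}\frac{(b/r)^k}{(\nu)_k}\le\nu^{-1}e^{b}\,(1+\sqrt{bY})\,e^{2\sqrt{bY}}.$$

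This gives the required growth of $\mathcal Tg$. Decay along the integers follows from $z^k\mathcal Tg=\mathcal T(\mathcal A^kg)$ and the bound on $w_j\varphi_j$.

Conversely, let $\Phi\in\mathcal B(b)$ and $g=\sum_jw_j\Phi(j)\varphi_j$. Then $g$ is smooth, $g(t)=O(e^{t/2})$, and $\mathcal Tg(j)=\Phi(j)$ for all $j\ge0$. Binomial inversion of $\varphi_j(t)=\sum_k\binom jk(-t)^k/(\nu)_k$ gives

$$\Big|\int t^kg\,d\omega\Big|=(\nu)_k\,|\Delta^k\Phi(0)|\le k!\max_{[0,k]}|\Phi^{(k)}|,$$

where $\Delta$ is the forward difference. Let $b'>b$. Cauchy's estimate on circles of radius $k^2/b'$ bounds the right side by

$$C\,k!^2\,(b'/k^2)^k\,e^{2k+b'}=O(k\,b'^{\,k}).$$

The measure $g\,d\omega$ has an exponential moment, so its Fourier transform extends to an entire function of exponential type at most $b$. By the Paley–Wiener theorem, $g=0$ on $(b,\infty)$. Now $\Phi-\mathcal Tg$ is entire of order at most $1/2$ and vanishes at all positive integers. By Jensen's formula it is zero.

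Finally, take $\nu=1$. Since $|e^{-t}L_x(t)|=|\hat\pi_x(t)|\le1$, each function $x^k\Phi(x)=\mathcal T(\mathcal A^kg)(x)$ is bounded on $[0,\infty)$. ∎

## Supporting Information: proofs

We use Potter's bound (Bingham *et al.*, 1987, theorem 1.5.6) in the following form. If $f$ is regularly varying at zero with exponent $-\sigma$, and $\sigma'=(1+\sigma)/2$, then

$$f(r)\le2f(s)\max\{1,(s/r)^{\sigma'}\}\qquad\text{for all sufficiently small }r,s>0. \tag{10}$$

### Proof of proposition 1

The kernel of $\mathcal S_u$ is $ue^{-u(s+r)}I_0(2u\sqrt{sr})$. This is the average of $ue^{-u|x-x'|^2}$ over the circle $|x'|^2=r$ when $|x|^2=s$. Hence $\mathcal S_u$ is convolution with $ue^{-us}$, whose transform is $e^{-t/u}$. By Fourier inversion for this Gaussian kernel and Fubini's theorem,

$$\sum_{j\ge1}j^2\lambda_j(f)^2=u\int f\,\mathcal S_uf\,ds=u\int_0^\infty\hat f(t)^2e^{-t/u}\,dt.$$

Since $|\hat f|\le\|f\|_1$, (4) follows. ∎

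### Proof of proposition 2

Take $\nu=1-\sigma$ in the Appendix, and put $p(t)=t^\nu e^{-t}/\Gamma(\nu)$. By (2), $\varphi_\sigma$ has negative derivative and vanishes at $R_\sigma$.

(i) The function we construct is a linear factor times a square, a form familiar from linear programming bounds (Cohn & Elkies, 2003). Let $R=b/4>R_\sigma$, and set

$$\mathcal E(g,g_1)=\int(t\,g'g_1'-\sigma gg_1)\,d\omega,\qquad g_0=\varphi_\sigma\mathbb 1_{[0,R_\sigma]}.$$

For Lipschitz $g_1$, integration by parts gives

$$\mathcal E(g_0,g_1)=p(R_\sigma)\,\varphi_\sigma'(R_\sigma)\,g_1(R_\sigma).$$

In particular, $\mathcal E(g_0,g_0)=0$. Choose a smooth $g_1$ supported in $(0,R)$ with $g_1(R_\sigma)>0$. The quadratic form is then negative at $g_0+\eta g_1$ for small $\eta>0$. Smoothing the corner at $R_\sigma$ gives $g\in C^\infty[0,\infty)$ that vanishes beyond $R$ and has $\mathcal E(g,g)<0$.

Set $\Phi(x)=x\{\mathcal Tg(x+\sigma)\}^2$. By lemma 1, $\Phi\in\mathcal B(4R)=\mathcal B(b)$, and clearly $\Phi\ge0$ on $[0,\infty)$. Parseval's identity gives

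$$\sum_jw_j\Phi(j-\sigma)=\sum_jw_j(j-\sigma)\,\mathcal Tg(j)^2=\int g\,(\mathcal A-\sigma)g\,d\omega=\mathcal E(g,g)<0.$$

(ii) Choose $R<R_\sigma$ and $\eta>0$ with $\sqrt b/2+\sqrt\eta\le\sqrt R$. Consider $\mathcal A$ on $(0,R)$ with boundary conditions $(pg')(0+)=0$ and $g(R)=0$.

Since $0<\nu<1$, both $1/p$ and the density of $\omega$ are integrable on $(0,R)$. This is therefore a regular Sturm–Liouville problem with separated boundary conditions. Its eigenfunctions form an orthogonal basis of $L^2((0,R),\omega)$, and the first has no interior zero (Zettl, 2005, chapter 4). The condition at zero makes them multiples of $\varphi_{z_k}$, where $z_1<z_2<\cdots$ are the eigenvalues. As $\varphi_\sigma>0$ on $[0,R]$, Green's identity gives

$$(z_1-\sigma)\int_0^R\varphi_{z_1}\varphi_\sigma\,d\omega=-p(R)\,\varphi_{z_1}'(R)\,\varphi_\sigma(R)>0.$$

Hence $z_1>\sigma$.

Put $v_k=1/\int_0^R\varphi_{z_k}^2\,d\omega$. By lemma 1, every $\Psi\in\mathcal B(R)$ equals $\mathcal Tg$ for some $g$ vanishing beyond $R$. Parseval's identity in the two bases gives

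$$\sum_kv_k\Psi(z_k)^2=\int g^2\,d\omega=\sum_jw_j\Psi(j)^2. \tag{11}$$

We extend this identity beyond squares by the finite propagation speed device (Cheeger *et al.*, 1982). Let $\psi(z)=\int\cos(r\sqrt z)V(r)\,dr$, where $V$ is a smooth even probability density supported in $[-2\sqrt\eta,2\sqrt\eta]$. Then $\psi\in\mathcal B(\eta)$, $\psi(0)=1$ and $|\psi|\le1$ on $[0,\infty)$. By (11), the signed measure

$$\xi_0=\sum_kv_k\psi(z_k)^2\delta_{z_k}-\sum_jw_j\psi(j)^2\delta_j$$

is finite and has total mass zero. For $0\le r\le2\sqrt b$, the function $\psi(z)\cos(r\sqrt z/2)$ belongs to $\mathcal B(R)$. Applying (11) and the double angle formula, we obtain

$$\int\cos(r\sqrt z)\,\xi_0(dz)=0,\qquad 0\le r\le2\sqrt b.$$

Let $\Phi\in\mathcal B(b)$. The function $x\mapsto\Phi(x^2-\sigma)$ is even, entire of exponential type at most $2\sqrt b$, and rapidly decreasing on $\mathbb R$. By the Paley–Wiener theorem it equals $\int_0^{2\sqrt b}\cos(rx)V_1(r)\,dr$ for a continuous $V_1$. Therefore $\int\Phi(z-\sigma)\,\xi_0(dz)=0$.

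Let $\xi$ be $\xi_0$ translated by $-\sigma$. Because $\psi(0)=1$, the atom at $-\sigma$ cancels, and

$$m=\sum_kv_k\psi(z_k)^2\,\delta_{z_k-\sigma}+\sum_{j\ge1}w_j\{1-\psi(j)^2\}\,\delta_{j-\sigma}.$$

This measure is non-negative and is supported in $[\min(z_1,1)-\sigma,\infty)$. ∎

### Proof of proposition 3

*The statistic.* Let $F=\hat g$. As $g(|x|^2)$ is smooth and compactly supported, $F$ and $F'$ are bounded and rapidly decreasing. Fubini's theorem and (6) give $\int\pi_xF\,ds=\Phi(x)$ for $x>-1$. By (5),

$$\int_0^\infty F(s)s^{-\sigma}\,ds=\Gamma(1-\sigma)\sum_jw_j\Phi(j-\sigma)<0. \tag{12}$$

By (9), a jump of size $s$ contributes to $W$, on average,

$$\sum_{j\ge1}a_j\pi_j(us)=s\int g(t)\sum_{k\ge0}\pi_k(us)L_k(t/u)\,dt=sF(s).$$

Laguerre's equation and integration by parts give

$$k\int g(t)L_k(t/u)\,dt=-\int\{u(tg')'+(tg)'\}\,L_k(t/u)\,dt.$$

With $|L_k(t/u)|\le e^{b/(2u)}$ on $[0,b]$, this yields $\sup_ja_j^2\le Cu^{-2}e^{b/u}=n^{bc'+o(1)}$.

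For a deterministic measure or a Gamma CRM, $K$ and $W$ are sums of independent contributions from the fixed atoms and from a Poisson process. In both cases

$$\operatorname{var}K\le\mathbb EK,\qquad \operatorname{var}W\le n^{bc'+o(1)}\,\mathbb EK. \tag{13}$$

Also, $N/n\to c/c'<1$ in probability, whatever the prior. We may therefore ignore the event $N>n$.

*Power laws.* Condition on $\tilde p$ and on $G\in[\Theta/2,2\Theta]$, an event whose probability tends to one. Then $M$ is the profile of $G\tilde p$ at time $u$. The ratio $Z(s/G)/Z(1/G)$ tends to $s^{-\sigma}$. It is at most 1 for $s\ge1$ and, by (10), at most $2s^{-\sigma'}$ for $s\le1$. Dominated convergence gives

$$\mathbb EW=\int_0^\infty\{sF(s)\}'\,Z(s/G)\,ds\sim\sigma Z(1/G)\int_0^\infty F(s)s^{-\sigma}\,ds,$$

and likewise

$$\mathbb EK=\int_0^\infty e^{-s}Z\big(s/(uG)\big)\,ds\sim\Gamma(1-\sigma)\,Z\big(1/(uG)\big).$$

By (12), $\mathbb EW=-n^{\sigma+o(1)}$, and $\mathbb EK=n^{\sigma+o(1)}$. Both estimates are uniform in $G$. By (13) and Chebyshev's inequality, (7) holds with probability tending to one. Averaging over $\tilde p$ proves the first assertion.

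*Dirichlet processes.* A Dirichlet process with parameter $\alpha$ is a mixture of its own posteriors, which have parameters $\alpha+\delta_x$. It therefore suffices to treat a single parameter with $\Theta-1<|\alpha|\le\Theta$.

Write $G=T+G'$, where $T$ is the total mass of the Gamma CRM and $G'$ is an independent $\mathrm{Gamma}(\Theta-|\alpha|,1)$ variable. Then $G$ is independent of the Dirichlet process, as required. Except with probability at most $u\,\mathbb EG'\le u$, the test uses the profile of the Gamma CRM at time $u$. For that profile,

$$\mathbb EW=\theta\,\Phi(0)+\sum_x\alpha\{x\}\,\Phi(\alpha\{x\})\ge0.$$

If $\mathbb EK>2n^{\sigma+\varepsilon}$, the first condition in (7) has probability at most $2n^{-\sigma-\varepsilon}$. Otherwise, by (13), the second has probability at most $n^{bc'+3\varepsilon-\sigma+o(1)}$. Both bounds tend to zero uniformly in $\alpha$. ∎

### Proof of theorem 1

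Part (i) follows from proposition 3. For part (ii), choose $b<4R_\sigma$ and $\eta>0$ with $bc>\sigma(1+\eta)$.

*Reduction.* The weight $\Lambda(T)$ can be approximated in $L^1$ by non-negative step functions of mean one, and this controls $d_n$ uniformly in $n$. Moreover, $\mathcal D_\Theta$ is closed under mixing. We may therefore assume that the target is the stable NRMI conditioned on $T\in I=(y,y']$, where $0<y<y'\le(1+\eta)y$ and $\mathbb P(T\in I)>0$. Set

$$\tau=\frac{c\,n\log n}{y'},\qquad u=\frac n{\tau y}\le\frac{1+\eta}{c\log n}.$$

*Comparison before conditioning.* Let $\tilde\mu$ be the unconditioned stable CRM. Then $\tau\tilde\mu$ has Lévy density $\tau^\sigma q_0(s)/s$.

Take $m$ and $\xi$ from proposition 2(ii). The measure $\tau^\sigma m(dx)/x$ is finite, because $w_j=O(j^{-\sigma})$. Let $H$ have atoms whose masses form a Poisson process with this intensity, at independent locations drawn from $\alpha_0$. Given $H$, let $\tilde\mu^*$ be a Gamma CRM with parameter $H$. Since $\pi_{x-1}(s)/x=\pi_x(s)/s$, the measure $\tilde\mu^*$ is marginally a CRM with Lévy density

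$$\tau^\sigma\,\frac{q_0(s)+f(s)}s,\qquad f=\int\pi_x\,\xi(dx)\in L^1.$$

For every $g$ as in (6), $\int g\hat f\,dt=\int\Phi\,d\xi=0$. Hence $\hat f=0$ on $[0,b]$.

Let $M$ and $M^*$ be the profiles of $\tau\tilde\mu$ and $\tilde\mu^*$ at time $u$. We have $j^2\lambda_j(q_0)=u^\sigma jw_{j-1}\ge(1-\sigma)u^\sigma$. The Hellinger bound for products of Poisson laws and (4) give

$$d_{\rm TV}(M,M^*)^2\le\tau^\sigma\sum_j\frac{\lambda_j(f)^2}{\lambda_j(q_0)}\le\frac{\tau^\sigma u^{2-\sigma}\|f\|_1^2}{1-\sigma}\,e^{-b/u}\le n^{\sigma-bc/(1+\eta)+o(1)}\to0. \tag{14}$$

*Conditioning.* Let $B_n$ be the set of profiles with $N/(u\tau)\in I$. All of them have $N>n$. Since $N/(u\tau)\to T$ in probability and $T$ has a continuous law, the events $\{M\in B_n\}$ and $\{T\in I\}$ differ by probability $o(1)$.

By (14), $Y=N^*/(u\tau)$ converges in law to $T$. Given $H$, it has mean $Y'=|H|/\tau$ and variance $(1+u)yY'/n$. Thus $(Y-Y')/(1+Y')\to0$ in probability. Tightness of $Y$ then implies tightness of $Y'$, and so $Y-Y'\to0$ in probability. Therefore $\{M^*\in B_n\}$ and $\{|H|/\tau\in I\}$ also differ by probability $o(1)$.

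It follows that the law of $M$ given $T\in I$ and the law of $M^*$ given $|H|/\tau\in I$ are at distance $o(1)$. Both give $B_n$ probability $1-o(1)$. The second conditioning involves only $H$ and forces $0<|H|\le c\,n\log n$. Under it, the normalization of $\tilde\mu^*$ belongs to $\mathcal D_{cn\log n}$. Inequality (3) completes the proof. ∎

### Proof of proposition 4

Let $\bar p_n$ be the empirical measure of the sample and $V_n$ the mass of its largest atom. Under a Dirichlet process with parameter $\alpha$, the multinomial and Dirichlet variance formulae give

$$\mathbb E\sum_x\big(\bar p_n\{x\}-\alpha\{x\}/|\alpha|\big)^2\le\frac1n+\frac1{|\alpha|+1}.$$

Hence, if all atoms of $\alpha$ have mass at most $\gamma_n$,

$$\mathbb E\big(V_n-\gamma_n/|\alpha|\big)_+^2\le\frac1n+\frac1{|\alpha|+1}. \tag{15}$$

Fix $0<c_0<\kappa_\sigma$ and $z>c/c_0$. Let $\chi_n$ be the test of proposition 3 for $c_0$, and consider $\chi_n\mathbb 1(V_n>z)$. Under $\tilde p$ we have $V_n\to P_1$ almost surely, so the expectation has lower limit at least $\mathbb P(P_1>z)$.

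The prior $\tilde p_n$ is a mixture of Dirichlet processes satisfying (15). For those with $|\alpha|\le c_0n\log n$, the expectation tends to zero uniformly by proposition 3. For the others it does so by (15). Now let $c_0\uparrow\kappa_\sigma$ and $z\downarrow c/\kappa_\sigma$. ∎

### Proof of proposition 5

*The correction is small.* The functions $\delta^{-1}\vartheta(|x|^2)(e^{\delta|x|^2}-1)$, $0<\delta\le1$, have a common compact support, and their derivatives of each order are bounded uniformly in $\delta$. Thus there is an absolute constant $C_0\ge1$ such that

$$|k_b(x)|\le C_0\,\delta\,\bar k_b(x),\qquad \bar k_b(x)=\frac b{(1+b|x|^2)^2},\qquad \int\bar k_b\,\frac{dx}\pi=1.$$

For fixed $\delta$, the kernels $k_b$ are dilations of one integrable function with integral zero. As $q$ is integrable, $\|q*k_b\|_1\to0$. Also $\int h=\int q>0$, so $\beta_0>0$.

*Positivity near zero.* Choose $s_0\le s_1/4$ such that $q$ is positive and satisfies (10) on $(0,4s_0]$. For $0<|x|^2\le s_0$, split the integral $(q*\bar k_b)(x)=\int q(x')\bar k_b(x-x')\,dx'/\pi$ into three regions.

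- Where $|x'|\ge|x|/2$ and $|x'|^2\le4s_0$, we have $q(x')\le8q(x)$. The contribution is at most $8q(x)$.
- Where $|x'|<|x|/2$, we have $\bar k_b(x-x')\le1/(4|x-x'|^2)\le|x|^{-2}$. By (10), the contribution is at most $2q(x)/(1-\sigma')$.
- Where $|x'|^2>4s_0$, the contribution is at most $\|q\|_1/(bs_0^2)$. For large $n$ this is at most $q(s_0)/2\le q(x)$.

Take $\delta^{-1}=C_0\{9+4/(1-\sigma)\}$. For large $n$ we then have $|q*k_b|\le q$ on $(0,s_0]$. The negative part of $h$ therefore satisfies

$$h_-(s)\le|(q*k_b)(s)|\,\mathbb 1(s>s_0). \tag{16}$$

*Comparison of the profiles.* The Lévy density of $\tilde p_n$ is $q^*(s)/s$, where $q^*(s)=\sum_{i\le\gamma_n}m_i\pi_i(\tau s)$. Write $\|f\|_{(u)}=\sum_j|\lambda_j(f)|$. The profiles associated with $q$ and $q^*$ are at total variation distance at most $\|q-q^*\|_{(u)}$. We bound the three terms of

$$q-q^*=(q-\mathcal S_\tau h)-\mathcal S_\tau h_-+\sum_{i>\gamma_n}m_i\pi_i(\tau\,\cdot).$$

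By (8) and proposition 1, the transform of $q-\mathcal S_\tau h$ vanishes on $[0,b]$. The $L^1$ norm of this function is bounded in $n$. The Cauchy–Schwarz inequality and (4) give

$$\|q-\mathcal S_\tau h\|_{(u)}=O\big(ue^{-b/(2u)}\big)=O(1/n).$$

Next, since $u\le\tau$,

$$\|\pi_i(\tau\,\cdot)\|_{(u)}=\int(1-e^{-us})\pi_i(\tau s)\frac{ds}s\le\min\Big(\frac u\tau,\frac1i\Big)\le\frac2{i+1}.$$

Using $\tau\pi_i(\tau r)/(i+1)=\pi_{i+1}(\tau r)/r$ and (16), we obtain

$$\|\mathcal S_\tau h_-\|_{(u)}\le2\int\frac{h_-(r)}r\,dr\le\frac2{s_0}\|q*k_b\|_1\to0.$$

Finally, the assumption on $\gamma_n$ reads $\gamma_n\ge2\tau s_1$. The third term thus has norm at most

$$\frac2{\gamma_n}\sum_{i>\gamma_n}m_i\le\frac1{s_1}\Big[\|q\|_1\,\mathbb P\{\mathrm{Poisson}(\tau s_1)>2\tau s_1\}+\|q*k_b\|_1\Big]\to0.$$

The CRM with Lévy density $q(s)/s$ is obtained from the target CRM by deleting the jumps larger than $s_1$. So the profile of the target can be coupled to agree with that of the approximation on $\{J_{\max}\le s_1\}$, up to probability $o(1)$. Since $u=n/y$, we also have $N\ge n$ on $\{T>y\}$, up to probability $o(1)$. Now apply (3). ∎

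### Proof of theorem 2

(i) If $\gamma_n/(n\log n)\to0$, let $c\downarrow0$ in proposition 4. Otherwise $\gamma_n\ge c\,n\log n$ along a subsequence, for some $c>0$. Choose $s_1$ and $y$ with $8s_1/(\delta y)\le c$. The sum of the jumps below $s_1$ is unbounded and independent of the larger jumps, so $\mathbb P(J_{\max}\le s_1,T>y)>0$. By proposition 5, the distance does not tend to one.

(ii) If $\gamma_n/(n\log n)\to\infty$, let $s_1\uparrow\infty$ and $y\downarrow0$ in proposition 5.

For the converse, put $\ell_n=n\log n$. Suppose that, along a subsequence, $\gamma_n\le c\ell_n$ and some $\tilde p_n\in\mathcal C_{\gamma_n}$ satisfy $d_n(\tilde p,\tilde p_n)\to0$. Take $\tau=1$. Let $\Theta_n$ be the total mass of the random Dirichlet parameter and $T_n$ that of the CRM, so that $T_n\mid\Theta_n\sim\mathrm{Gamma}(\Theta_n,1)$.

Proposition 3 implies $\mathbb P(\Theta_n\le c_0\ell_n)\to0$ for every $c_0<\kappa_\sigma$. Under $\tilde p_n$, the variable $V_n$ converges in law to $P_1>0$, so (15) shows that $\Theta_n/\ell_n$ is tight. With $z=\kappa_\sigma/2$, there is therefore $A<\infty$ such that

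$$\mathbb P(T_n\le z\ell_n)\to0,\qquad \mathbb P(T_n\le A\ell_n)\ge3/4\ \text{ for large }n. \tag{17}$$

Let $r_k(\tilde p)=\mathbb E\sum_iP_i(1-P_i)^k$, the probability that $X_1$ is not repeated in the next $k$ draws. Choose $k$ with $r_k(\tilde p)<z/(8A)$, and then $\eta\in(0,z)$ with $(1-\eta/z)^k\ge1/2$. For large $n$ we also have $r_k(\tilde p_n)<z/(8A)$.

Let $T_n'$ be the sum of the jumps not exceeding $\eta\ell_n$. On the event $\{T_n'>z\ell_n,\ T_n\le A\ell_n\}$, these jumps have normalized sizes at most $\eta/z$ and normalized total at least $z/A$. On this event, then, $\sum_iP_i(1-P_i)^k\ge z/(2A)$, so its probability is at most $1/4$. Consequently $\mathbb P(T_n'\le z\ell_n)\ge1/2$.

The number of jumps exceeding $\eta\ell_n$ is Poisson and independent of $T_n'$. By (17) it is at most $A/\eta$ with probability at least $3/4$, so its mean is bounded in $n$. It therefore equals zero with probability bounded away from zero. Hence $\mathbb P(T_n\le z\ell_n)$ is bounded away from zero, which contradicts (17). ∎
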